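\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pl}{\mathrm{poly}(\log n)}

\title{\bf The Price of Confidence in Hierarchical Composition Models:\\ Optimal Intervals and Uniform Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense ReLU networks estimate a composition of $p$-smooth functions of $K$ arguments at the $\mathcal L_2$ rate $n^{-p/(2p+K)}$, whatever the number $d$ of covariates. \citet{source} built intervals that cover such a function at a random covariate, and asked for intervals that hold at all covariates simultaneously. We determine how long intervals of both kinds must be.

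For sufficiently deep compositions with $1\le p\le2$, and away from the boundary of the design, the optimal half-length at level $1-\alpha$ is, up to logarithms,
\[
\min\Big\{(n\alpha)^{-\frac{p}{2p+K}},\ n^{-\frac{p}{2p+d^*}}\Big\},\qquad d^*=K+\frac{d-K}{p}.
\]
Thus confidence has a polynomial price, even with a uniform design and Gaussian errors. The second term is also the optimal width of a uniform band, and the minimax rate in supremum norm. For $p>2$, the first term remains optimal over a polynomial range of $\alpha$, and the effective dimension of a band lies between $(d+K-1)/2$ and $(d+K)/2$. A band that includes the boundary suffers the full curse of dimensionality.

The main tool is a local structure theorem: on small cubes, compositions of any fixed depth have dominating mixed smoothness in finitely many linear features.

\medskip
\textbf{Keywords:} Confidence bands, minimax rates, deep learning, curse of dimensionality.
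\end{abstract}

\section{Introduction}

A prediction is of limited use without a statement of how far it may be from the truth. In a clinical application, for instance, it matters whether an error bar is valid for nine patients in ten, for all but one in a million, or for every patient. In classical nonparametric regression these guarantees cost the same up to a logarithm. This paper shows that their costs are very different in the models used to explain the success of deep learning, and it computes the difference.

We observe independent copies $\{(x_i,y_i)\}_{i=1}^n\subset[0,1]^d\times\R$ of a pair $(X,Y)$, with
\begin{equation}\label{eq:model}
y_i=f^*(x_i)+\epsilon_i,\qquad \E(e^{t\epsilon_i}\mid x_i)\le e^{\sigma^2t^2/2}\quad\text{for } |t|\le1/\sigma .
\end{equation}
The errors are therefore centered and sub-Exponential, and they may be heteroscedastic. We have two goals. The first is to find the smallest $\Delta$ for which some estimator satisfies $\PP(|\hat f(X)-f^*(X)|\le\Delta)\ge1-\alpha$ at an independent covariate $X$, as a function of both $n$ and $\alpha$. The second is to find the smallest $\Delta$ for which the band $\hat f\pm\Delta$ covers $f^*$ everywhere.

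Estimation under composition assumptions is well understood in $\mathcal L_2$. Suppose that $f^*$ is assembled from components whose smoothness and number of arguments $(p,K)$ range over a set $\cP$. Then neural networks attain the squared error $\phi_n=\max_{(p,K)\in\cP}n^{-2p/(2p+K)}$ up to logarithms \citep{bauer,schmidt,kohler}. The exponent does not involve $d$.

Less is known about inference. Coverage on average over the covariates goes back to \citet{wahba}; see also \citet{hall} and \citet{cai}. \citet{source} obtained it for composition models by bootstrapping dense ReLU networks. Their bound on the half-length contains the term $\phi_n^{1/2}/\alpha$, and they posed uniform coverage as an open problem. Other recent work on inference with deep networks includes \citet{chang} and \citet{ghosal}. An $\mathcal L_2$ guarantee does not settle these questions, since a least squares ReLU network can be consistent in $\mathcal L_2$ and inconsistent in supremum norm \citep{supnorm}.

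Minimax rates in supremum norm are known for H\"older classes \citep{stone} and for additive multi-index models \citep{gl}, where they agree with the $\mathcal L_2$ rates up to logarithms. The work closest to ours is \citet{jlt}. They studied one univariate link applied to one $\beta$-smooth function of $d$ variables, with estimators for smoothness indices at most two. By linearizing the inner function locally, they found the effective dimension $1+(d-1)/\beta$ in part of the parameter range. Their inner function is unrestricted, so $d$ already enters the $\mathcal L_2$ rate. To our knowledge, the sharp rate has not been determined for hierarchies of low-dimensional components, where many components interact and can cancel one another.

\subsection{Summary of results}

Write
\begin{equation}\label{eq:exponents}
s=\min_{(p,K)\in\cP}p,\qquad a=\max_{(p,K)\in\cP}\frac Kp,\qquad a^*=\max_{(p,K)\in\cP}\frac{K+(d-K)/s}{p},
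\end{equation}
so that $\phi_n=n^{-2/(2+a)}$. Our upper bounds hold for compositions of every depth, and our lower bounds for sufficiently deep ones.

\begin{enumerate}
\item \textbf{Intervals at a random covariate.} For every $\cP$, the half-length $\phi_{n\alpha}^{1/2}=(n\alpha)^{-1/(2+a)}$ is attainable, and dense ReLU networks attain it up to logarithms (Corollary \ref{cor:relu}). It is optimal up to constants for $\alpha\ge n^{-\tau}$, where $\tau\to1$ as $d\to\infty$ (Theorem \ref{thm:lower}). In this range, dividing $\alpha$ by ten costs a tenfold larger sample.

\item \textbf{Local structure.} On a small cube, a composition is close to a polynomial plus an absolutely convergent sum of products of $K$-variate functions of linear features (Theorem \ref{thm:structure}).

\item \textbf{Uniform bands.} We construct a band with finite-sample coverage whose width in the interior has effective dimension $K+(d-K)/\min\{p,2\}$ (Theorem \ref{thm:band}). The design density is unknown and need not be smooth. The width is optimal for $p\le2$, and within half a dimension of optimal for $p>2$. On the whole cube, no band of constant width improves on the rate for unstructured functions of $d$ variables by more than a logarithm (Theorem \ref{thm:point}).

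\item \textbf{All confidence levels.} For two families of sets $\cP$, which include every single pair with $p\le2$, the optimal half-length is $\min\{(n\alpha)^{-1/(2+a)},n^{-1/(2+a^*)}\}$ up to logarithms (Theorem \ref{thm:main}). We also show that the dimension-free rate holds in $\mathcal L_q$ exactly when $q\le2+a$ (Corollary \ref{cor:lq}).
\end{enumerate}

\subsection{Notation}

The constants $c,C>0$ may change from line to line. They may depend on the fixed parameters of the model, but not on $n$, $\alpha$ or the true distribution. The symbols $\lesssim$ and $\asymp$ hide such constants, and $\pl$ denotes a quantity of the form $C\log^Cn$. Rate statements are for sufficiently large $n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\PP_n$ for the empirical measure of the covariates. The letter $\varphi$ denotes a fixed smooth radial function with values in $[0,1]$, on a Euclidean space of the appropriate dimension, that equals one on the unit ball and vanishes outside the ball of radius two.

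\subsection{Outline}

Section \ref{sec:method} defines the model and the two procedures. Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} lists the cases that remain open. All proofs are in Appendix \ref{sec:proofs}.

\section{Methodology}\label{sec:method}

\subsection{Hierarchical composition models}

For $p\ge1$ let $\underline p=\lceil p\rceil-1$. For $m:\R^K\to\R$, let $\|m\|_{C^p}$ be the largest of the supremum norms of its derivatives of orders $0,\dots,\underline p$ and the $(p-\underline p)$-H\"older seminorms of its derivatives of order $\underline p$.

\begin{definition}[\citealp{kohler}]\label{def:H}
Fix $M>0$ and a finite set $\cP\subset[1,\infty)\times\{1,\dots,d\}$. The class $\cH(0,\cP)$ consists of the coordinate functions on $[0,1]^d$. For $l\ge1$, the class $\cH(l,\cP)$ consists of the functions $m(h_1,\dots,h_K)$ with $(p,K)\in\cP$, $\|m\|_{C^p}\le M$ and $h_1,\dots,h_K\in\cH(l-1,\cP)$.
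\end{definition}

We write $\cH=\cH(l,\cP)$, and we treat $\cH$ and $\sigma$ as known. As in \citet{source}, $\cF(L,\nu)$ denotes the fully connected ReLU networks with $L$ hidden layers of width $\nu$. We make no claim about the computational cost of the procedures below.

\subsection{Intervals at a random covariate}\label{sec:interval}

Least squares and Markov's inequality give a half-length of order $(\phi_n/\alpha)^{1/2}$. To do better, we compare two candidates only at the points where they clearly disagree. This idea is the disagreement-based regression of \citet{amortila}, which we use with sign-valued test functions. Fix a class $\cF$ and a tolerance $0<\eta\le\sigma$.

\medskip\noindent\textbf{Step 1.} For $f,g\in\cF$, put $h_{f,g}=\mathrm{sign}(g-f)\,1_{\{|g-f|>4\eta\}}$.

\medskip\noindent\textbf{Step 2.} Let $\hat f$ minimize over $\cF$ the criterion
\[
J(f)=\sup_{g\in\cF}\frac1n\sum_{i=1}^n\big\{(y_i-f(x_i))h_{f,g}(x_i)-2\eta|h_{f,g}(x_i)|\big\}.
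\]

\noindent\textbf{Step 3.} Report $\hat f(X)\pm5\eta$.

\medskip
We assume that a measurable minimizer exists. An optimization error of $\sigma^2/(n\eta)$ would only change the constants.

\subsection{Uniform bands}\label{sec:band}

Let $\cX_0=[1/4,3/4]^d$; any other fixed interior cube would do. Put $p=s$ and let $K$ be the largest number of arguments in $\cP$. After enlarging $M$, we can regard all components as $p$-smooth functions of $K$ arguments. Assume that $p>1$, and set
\begin{equation}\label{eq:scales}
d^*=K+\frac{d-K}{\min\{p,2\}},\qquad\delta=n^{-1/(2p+d^*)}.
\end{equation}
A representation of $f\in\cH$ is a tree with $V=1+K+\dots+K^{l-1}$ components. The \emph{Jacobians of $f$ at $z$} are the $V$ matrices of size $K\times d$ obtained by differentiating, at $z$, the vector of arguments of each component. They are bounded uniformly over $\cH$.

\medskip\noindent\textbf{Step 1.} Let $\mathcal Z$ be a $1/n$-net of $\cX_0$ of size $O(n^d)$. Let $\mathcal M$ be the set of tuples $A=(A_1,\dots,A_V)$ of $K\times d$ matrices with entries in $\delta\Z\cap[-C,C]$, where $C$ bounds the entries of the Jacobians. Let $\cH_{z,A}$ consist of the $f\in\cH$ that have a representation whose Jacobians at $z$ are entrywise within $\delta$ of $A$. Empty classes are discarded.

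\medskip\noindent\textbf{Step 2.} Put $t_\alpha=1+\log(2|\mathcal Z||\mathcal M|^2/\alpha)$. For $z\in\mathcal Z$ and $A,A'\in\mathcal M$, choose $w\in\R^n$ to minimize
\begin{equation}\label{eq:program}
\sup_{f\in\cH_{z,A}\cup\cH_{z,A'}}\Big|\sum_{i=1}^nw_if(x_i)-f(z)\Big|+\sigma t_\alpha\|w\|.
\end{equation}
Call the minimum $e_{z,A,A'}$, and let $T_{z,A,A'}=\sum_iw_iy_i$.

\medskip\noindent\textbf{Step 3.} Put $\hat f(z)=\min_A\max_{A'}T_{z,A,A'}$. Extend $\hat f$ to $\cX_0$ by using the nearest point of $\mathcal Z$.

\medskip\noindent\textbf{Step 4.} Report $\hat f\pm\hat\Delta$, where $\hat\Delta=\max_{z,A,A'}e_{z,A,A'}+C_{\rm Lip}/n$ and $C_{\rm Lip}$ is a common Lipschitz constant for $\cH$.

\medskip
Step 2 is the affine minimax construction of \citet{donoho}. Combining estimators for pairs of classes as in Step 3 follows \citet{cailow} and \citet{jn}. Our contribution is the choice of the classes and the bound on $\hat\Delta$.

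\section{Theory}\label{sec:theory}

Fix $c_0\in(0,1]$. Let $\mathfrak P$ be the set of distributions that satisfy \eqref{eq:model} with $f^*\in\cH$ and with a design density at least $c_0$ on $[0,1]^d$. For $\cX=\cX_0$ or $\cX=[0,1]^d$, define
\begin{align*}
\Delta_n(\alpha,\cX)&=\inf\Big\{\Delta:\ \sup_{\mathfrak P}\PP\big(X\in\cX,\ |\hat f(X)-f^*(X)|>\Delta\big)\le\alpha\ \text{ for some }\hat f\Big\},\\
\Delta_n^{\rm unif}(\cX)&=\inf\Big\{\Delta:\ \sup_{\mathfrak P}\PP\big(\sup_{x\in\cX}|\hat f(x)-f^*(x)|>\Delta\big)\le0.1\ \text{ for some }\hat f\Big\}.
\end{align*}
All our lower bounds use only the uniform design and $N(0,\sigma^2)$ errors. They require the class to be rich enough:
\begin{equation}\label{eq:rich}
\text{some pair in $\cP$ has $K\ge2$},\qquad l\ge2d,\qquad M\ge M_0,
\end{equation}
where $M_0$ depends only on $d$ and $\cP$.

\subsection{Intervals at a random covariate}

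\begin{theorem}\label{thm:general}
\textbf{[General coverage bound].} Suppose that $\|\bar f-f^*\|_\infty\le\eta$ for some $\bar f\in\cF$, and that the functions $h_{f,g}$ have at most $\Pi$ distinct restrictions to any $2n$ points. Then, for every design distribution, the estimator of Section \ref{sec:interval} satisfies
\[
\PP\big(|\hat f(X)-f^*(X)|>5\eta\big)\le\frac{14\sigma^2\log\Pi}{n\eta^2}.
\]
\end{theorem}

The approximation error enters the length of the interval but not the probability of missing. This permits a smaller network when $\alpha$ is small.

\begin{corollary}\label{cor:relu}
\textbf{[Dense ReLU intervals].} For all $\alpha\in(0,1)$,
\[
\Delta_n(\alpha,[0,1]^d)\lesssim(n\alpha)^{-1/(2+a)}.
\]
Moreover, there are constants $C_1,C_2$ with the following property. If $\eta=C_2\{\log^4n/(n\alpha)\}^{1/(2+a)}$ is at most $\min\{\sigma,1\}$, then the interval of Section \ref{sec:interval} based on $\cF(\lceil C_1\log n\rceil,\lceil C_1\eta^{-a/2}\rceil)$ has coverage at least $1-\alpha$ for every $f^*\in\cH$.
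\end{corollary}

For arbitrary designs, the effective sample size $n\alpha$ is to be expected, because a design can give mass $\alpha$ to the region where $f^*$ is difficult. The next theorem shows that compositions create such a region even when the design is uniform.

\begin{theorem}\label{thm:lower}
\textbf{[The price of confidence].} Under \eqref{eq:rich} there is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$ and every $(p,K)\in\cP$,
\begin{equation}\label{eq:lower1}
\Delta_n(\alpha,\cX_0)\gtrsim\min\Big\{(n\alpha)^{-\frac p{2p+K}},\ n^{-\frac p{2p+K+(d-K)/s}}\Big\}.
\end{equation}
If $s=1$, then also
\begin{equation}\label{eq:lower2}
\Delta_n(\alpha,\cX_0)\gtrsim\min\big\{(n\alpha)^{-1/(2+a)},\ n^{-1/(2+d)}\big\}.
\end{equation}
In particular, if $(p,K)\in\cP$ satisfies $K/p=a$, then for both choices of $\cX$,
\begin{equation}\label{eq:exact}
\Delta_n(\alpha,\cX)\asymp\phi_{n\alpha}^{1/2}\quad\text{for } n^{-\tau}\le\alpha\le\alpha_0,\qquad\tau=\frac{d-K}{s(2p+K)+d-K}.
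\end{equation}
\end{theorem}

The mechanism is cancellation. Let $\mu$ be a small bump in another coordinate. The function
\[
m(x_1,x_2,\dots,x_K)-m(x_1+\mu(x_{K+1}),x_2,\dots,x_K)
\]
vanishes outside the thin slab where $\mu\neq0$. Inside the slab, it displays all the fine structure of $m$. That structure must be learned from the few observations that fall in the slab.

\begin{remark}
Data-dependent half-lengths, such as those of \citet{source}, do not escape the bound. Lemma \ref{lem:assouad} shows that, for some $f^*\in\cH$, they are at least a constant multiple of the right side of \eqref{eq:lower1} with probability at least $1/4$.
\end{remark}

\subsection{Uniform bands}

We first describe compositions locally. Let $p>1$ and $K$ be as in Section \ref{sec:band}, and let $U=[-\pi,\pi]^d$. Given matrices $A_1,\dots,A_V$, an \emph{atom} is a function of the form
\begin{equation}\label{eq:atom}
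u\mapsto e^{-\sqrt{\|\xi\|}}\,e^{\mathrm i\xi\cdot u}\prod_{v=1}^Vg_v(A_vu),\qquad\xi\in\R^d,\quad\|g_v\|_{C^p}\le1 .
\end{equation}
For a function $F$ on $U$, let $\|F\|_{\cA}$ be the infimum of $\sum_k|c_k|$ over all representations $F=\sum_kc_kF_k$ on $U$ by countably many atoms $F_k$.

\begin{theorem}\label{thm:structure}
\textbf{[Local structure].} Let $\delta>0$ be small and $\rho=\delta^{1/\min\{p,2\}}$. Suppose that the Jacobians of $f\in\cH$ at $z\in\cX_0$ are entrywise within $\delta$ of $A_1,\dots,A_V$. Then
\begin{equation}\label{eq:structure}
\sup_{u\in U}\big|f(z+\rho u)-Q(\rho u)-\rho^pF(u)\big|\le C\delta^p,
\end{equation}
where $Q$ is a polynomial with degree and coefficients bounded by $C$, and $F$ is real with $\|F\|_{\cA}\le C$.
\end{theorem}

Taylor's theorem alone gives the error $\rho^p$. Theorem \ref{thm:structure} describes the remainder down to the much smaller error $\delta^p$. Together, the features $A_vu$ may span $\R^d$. However, a product of $p$-smooth factors that oscillates quickly in several of them at once has small amplitude. Consequently, only about $(\rho/\delta)^K$ frequencies matter on the cube, in place of $(\rho/\delta)^d$. The cube contains about $n\rho^d$ observations, which leads to $d^*$ in \eqref{eq:scales}.

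\begin{theorem}\label{thm:band}
\textbf{[Uniform band].} For every $f^*\in\cH$, the band of Section \ref{sec:band} satisfies
\[
\PP\big(|\hat f(x)-f^*(x)|\le\hat\Delta\ \text{ for all }x\in\cX_0\ \big|\ x_1,\dots,x_n\big)\ge1-\alpha.
\]
For every fixed $b>0$ and all $\alpha\ge n^{-b}$, uniformly over $\mathfrak P$, with probability at least $1-n^{-b}$,
\[
\hat\Delta\le\pl\,n^{-p/(2p+d^*)}.
\]
\end{theorem}

The corresponding lower bounds hold at a single point. They therefore also apply to bands of varying width.

\begin{theorem}\label{thm:point}
\textbf{[Pointwise lower bounds].} Assume \eqref{eq:rich}, and fix $z\in[0,1]^d$ and $(p,K)\in\cP$. Let $I$ be an interval with $\inf_{\mathfrak P}\PP(f^*(z)\in I)\ge0.9$. Under $f^*=0$, the uniform design and $N(0,\sigma^2)$ errors, the length of $I$ is at least $cn^{-p/(2p+D)}$ with probability at least $0.7$, for each of the following values:
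\[
D=K+\frac{d-K}s;\qquad D=\frac{d+K-1}2;\qquad D=d\ \text{ if } z=0.
\]
Consequently,
\begin{equation}\label{eq:cube}
n^{-s/(2s+d)}\lesssim\Delta_n^{\rm unif}([0,1]^d)\lesssim(\log n/n)^{s/(2s+d)}.
\end{equation}
\end{theorem}

For $\cP=\{(p,K)\}$ with $p>2$, Theorems \ref{thm:band} and \ref{thm:point} place the effective dimension in the interior between $(d+K-1)/2$ and $(d+K)/2$. However smooth the components are, pointwise inference retains at least half of the ambient dimension.

\subsection{The optimal length at every level}

We can now state the main result.

\begin{theorem}\label{thm:main}
\textbf{[Optimal intervals and bands].} Assume \eqref{eq:rich} and one of the following conditions:
\begin{enumerate}
\item[(i)] $\cX=\cX_0$, $s\le2$, and one pair in $\cP$ has both the smallest smoothness and the largest number of arguments;
\item[(ii)] $s=1$, and $\cX$ is either $\cX_0$ or $[0,1]^d$.
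\end{enumerate}
Put $\Delta^*(\alpha)=\min\{(n\alpha)^{-1/(2+a)},n^{-1/(2+a^*)}\}$. Then, for every fixed $b>0$ and uniformly over $n^{-b}\le\alpha\le\alpha_0$,
\[
\Delta^*(\alpha)\lesssim\Delta_n(\alpha,\cX)\le\pl\,\Delta^*(\alpha),
\]
and
\[
n^{-1/(2+a^*)}\lesssim\Delta_n^{\rm unif}(\cX)\le\pl\,n^{-1/(2+a^*)}.
\]
\end{theorem}

For example, take $\cP=\{(2,2)\}$ and $d=10$. The $\mathcal L_2$ rate is $n^{-1/3}$. In the interior, the optimal half-length is $(n\alpha)^{-1/3}$ until $\alpha$ falls to $n^{-2/5}$. It then stays at $n^{-1/5}$, which suffices for uniform coverage. A band on the whole cube needs $n^{-1/7}$.

These results also identify the losses for which composition models avoid the curse of dimensionality. For $1\le q<\infty$, let
\[
R_n(q)=\inf_{\hat f}\sup_{\mathfrak P}\big(\E\,|\hat f(X)-f^*(X)|^q1_{\{X\in\cX_0\}}\big)^{1/q}.
\]

\begin{corollary}\label{cor:lq}
\textbf{[$\mathcal L_q$ risk].} If $q\le2+a$, then $R_n(q)\le\pl\,\phi_n^{1/2}$. Now let $q>2+a$. If \eqref{eq:rich} holds and $a=K/p$ for a pair in $\cP$ with $K<d$, then $R_n(q)\gtrsim n^c\phi_n^{1/2}$. Under the conditions of Theorem \ref{thm:main}, $R_n(q)$ equals $n^{-\{1+(a^*-a)/q\}/(2+a^*)}$ up to logarithmic factors.
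\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Hierarchical structure removes the dimension from the rate for intervals that may fail on a fixed fraction of the covariates. As that fraction decreases, the optimal length grows polynomially, up to a limit that depends on $d$. The use of a random covariate in \citet{source} is therefore essential for a dimension-free guarantee over the class.

We leave four cases open. For $p>2$, our bounds on the effective dimension of an interior band differ by at most $1/2$. For $1<s\le2$, we do not know whether $a^*$ is the right exponent when the roughest component is not also the widest. For $s>1$, we have not determined $\Delta_n(\alpha,[0,1]^d)$ below the range in \eqref{eq:exact}, where the faces of the cube play a role. Finally, the optimal average length of intervals whose width varies with $X$ is a separate problem.

\begin{thebibliography}{99}\small
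\bibitem[Amortila et al.(2024)]{amortila} P. Amortila, T. Cao and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. \emph{Conference on Learning Theory}, 2024.
\bibitem[arXiv:2612.09358(2026)]{supnorm} Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358, 2026.
\bibitem[Bartlett et al.(2019)]{bartlett} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem[Bauer and Kohler(2019)]{bauer} B. Bauer and M. Kohler. On deep learning as a remedy for the curse of dimensionality in nonparametric regression. \emph{Ann. Statist.}, 47, 2019.
\bibitem[Cai and Low(2004)]{cailow} T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.}, 32, 2004.
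\bibitem[Cai et al.(2014)]{cai} T. T. Cai, M. G. Low and Z. Ma. Adaptive confidence bands for nonparametric regression functions. \emph{J. Amer. Statist. Assoc.}, 109, 2014.
\bibitem[Chang et al.(2026)]{chang} J. Chang, Y. Jiao, L. Kang and J. Shi. Deep bootstrap. arXiv:2602.10587, 2026.
\bibitem[Donoho(1994)]{donoho} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22, 1994.
\bibitem[D\~ung et al.(2018)]{dung} D. D\~ung, V. Temlyakov and T. Ullrich. \emph{Hyperbolic Cross Approximation}. Birkh\"auser, 2018.
\bibitem[Feichtinger and Gr\"ochenig(1992)]{fg} H. G. Feichtinger and K. Gr\"ochenig. Iterative reconstruction of multivariate band-limited functions from irregular sampling values. \emph{SIAM J. Math. Anal.}, 23, 1992.
\bibitem[Ghosal et al.(2026)]{ghosal} S. Ghosal, X. Meng and Y. Li. Beyond consistency: inference for the relative risk functional in deep nonparametric Cox models. arXiv:2603.23835, 2026.
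\bibitem[Goldenshluger and Lepski(2009)]{gl} A. Goldenshluger and O. Lepski. Structural adaptation via $L_p$-norm oracle inequalities. \emph{Probab. Theory Related Fields}, 143, 2009.
\bibitem[Hall and Horowitz(2013)]{hall} P. Hall and J. Horowitz. A simple bootstrap method for constructing nonparametric confidence bands for functions. \emph{Ann. Statist.}, 41, 2013.
\bibitem[H\"ormander(1983)]{hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem[Juditsky et al.(2009)]{jlt} A. B. Juditsky, O. V. Lepski and A. B. Tsybakov. Nonparametric estimation of composite functions. \emph{Ann. Statist.}, 37, 2009.
\bibitem[Juditsky and Nemirovski(2020)]{jn} A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \emph{Inf. Inference}, 9, 2020.
\bibitem[Kohler and Langer(2021)]{kohler} M. Kohler and S. Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.}, 49, 2021.
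\bibitem[Madrid Padilla et al.(2024)]{source} C. M. Madrid Padilla, O. H. Madrid Padilla, Y. L. Kei, Z. Zhang and Y. Chen. Confidence interval construction and conditional variance estimation with dense ReLU networks. arXiv:2412.20355, 2024.
\bibitem[Schmidt-Hieber(2020)]{schmidt} J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Stone(1982)]{stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1982.
\bibitem[Tropp(2012)]{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Wahba(1983)]{wahba} G. Wahba. Bayesian ``confidence intervals'' for the cross-validated smoothing spline. \emph{J. Roy. Statist. Soc. B}, 45, 1983.
\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

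\subsection{Auxiliary lemmas}

The first lemma is Assouad's argument, adapted to intervals. Here $|\cdot|$ denotes Lebesgue measure.

\begin{lemma}\label{lem:assouad}
Let $B_1,\dots,B_N$ have disjoint supports and satisfy $n\int_{[0,1]^d}B_k^2\le\sigma^2/25$. Suppose that $B_k=\eta>0$ on a set $G_k\subset\cX_0$, and that $G=\bigcup_kG_k$ has $|G|\ge8\alpha$. Take the uniform design and $N(0,\sigma^2)$ errors, and let $f_\theta=\sum_k\theta_kB_k$ for $\theta\in\{0,1\}^N$. If random intervals $I(x)$ satisfy $\PP_\theta(X\in\cX_0,f_\theta(X)\notin I(X))\le\alpha$ for every $\theta$, then
\[
\max_\theta\PP_\theta\big(|I(X)|\ge\eta\mid X\in G\big)\ge1/4.
\]
In particular, $\Delta_n(\alpha,\cX_0)\ge\eta/2$ if all the $f_\theta$ belong to $\cH$.
\end{lemma}

\begin{proof}
Let $\theta$ and $\theta'$ differ only in coordinate $k$. The Kullback--Leibler divergence between the two laws of the sample is at most $1/50$, so their total variation distance is at most $0.1$. For $x\in G_k$, the events $E_\theta(x)=\{f_\theta(x)\in I(x),\ |I(x)|<\eta\}$ and $E_{\theta'}(x)$ are disjoint. Hence $\PP_\theta(E_\theta(x))+\PP_{\theta'}(E_{\theta'}(x))\le1.1$. On average over $\theta$ and $x\in G$, the interval therefore misses or has length at least $\eta$ with probability at least $0.45$. It misses with probability at most $\alpha/|G|\le1/8$.
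\end{proof}

The second lemma gives a reproducing kernel with small $\mathcal L_1$ norm for a union of parallelepipeds in arbitrary directions. It uses a slowly varying metric, as in \citet[Section 1.4]{hormander}. We regard $U$ as a torus with uniform probability measure $\lambda$.

\begin{lemma}\label{lem:kernel}
Let $\Sigma$ range over a family of at most $\pl$ symmetric $d\times d$ matrices with eigenvalues in $[1,n^C]$. Put
\[
\Omega(r)=\bigcup_\Sigma\{\xi\in\R^d:\|\Sigma^{-1/2}\xi\|_\infty\le r\}.
\]
For every fixed $r\ge1$ there is a trigonometric polynomial $\Phi$ with $\int|\Phi|\,d\lambda\le\pl$ whose Fourier coefficients lie in $[0,1]$, equal one on $\Z^d\cap\Omega(r)$, and vanish outside $\Omega(2r)$.
\end{lemma}

\begin{proof}
Let $\ell_1,\dots,\ell_N$ be the linear forms given by the rows of all the matrices $\Sigma^{-1/2}$, so that $N\le\pl$. For $\xi\in\R^d$, define a Euclidean norm by
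\[
\|h\|_\xi^2=\sum_{i=1}^N\frac{\ell_i(h)^2}{(1+|\ell_i(\xi)|)^2},
\]
and put $B(\xi,t)=\{\xi':\|\xi'-\xi\|_\xi\le t\}$. If $\xi'\in B(\xi,1/2)$, then
\begin{equation}\label{eq:slow}
\frac12\le\frac{1+|\ell_i(\xi')|}{1+|\ell_i(\xi)|}\le\frac32\qquad\text{for all }i.
\end{equation}
Thus, if two balls of radius $1/2$ meet, the norms at their centers differ by a factor of at most three.

Choose a maximal family of points $\xi_k\in\Omega(r)$ for which the balls $B(\xi_k,1/16)$ are disjoint. To bound its size, cut $\R^d$ by the hyperplanes on which $\log(1+|\ell_i|)$ is a nonnegative integer multiple of $1/(40\sqrt N)$. Only $O(N^{3/2}\log n)$ of them meet $\Omega(r)$, so $\Omega(r)$ meets at most $\pl$ faces of the arrangement. Any two points $\xi,\xi'$ of the same face satisfy $\|\xi'-\xi\|_\xi\le1/20$. Each face therefore contains at most one $\xi_k$, and there are at most $\pl$ such points.

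By maximality, the balls $B(\xi_k,1/4)$ cover $\Omega(r)$. Put $\psi_k(\xi)=\varphi(4\|\xi-\xi_k\|_{\xi_k})$ and
\[
\Psi=1-\prod_k(1-\psi_k)=\sum_k\psi_k\prod_{k'<k}(1-\psi_{k'}).
\]
Then $0\le\Psi\le1$ and $\Psi=1$ on $\Omega(r)$. By \eqref{eq:slow}, $\Psi=0$ outside $\Omega(2r)$.

Suppose that the supports of $\psi_k$ and $\psi_{k'}$ meet. Then $\xi_{k'}\in B(\xi_k,2)$, and $B(\xi_{k'},1/16)$ contains the ball of radius $1/48$ about $\xi_{k'}$ in the norm $\|\cdot\|_{\xi_k}$. By comparing volumes, there are at most $97^d$ such indices $k'$ for each $k$. All other factors can be dropped from the $k$th term of the sum.

The $\mathcal L_1(\R^d)$ norm of the inverse Fourier transform is submultiplicative and invariant under affine changes of $\xi$. It is therefore at most $C$ for each term, and at most $\pl$ for $\Psi$. By Poisson summation, $\Phi(u)=\sum_{\xi\in\Z^d}\Psi(\xi)e^{\mathrm i\xi\cdot u}$ has the required properties.
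\end{proof}

\subsection{Proofs of Theorem \ref{thm:general} and Corollary \ref{cor:relu}}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $h$ range over the functions $h_{f,g}$. This family is closed under negation. Put
\[
Z=\sup_h\frac1n\sum_i\Big\{\epsilon_ih(x_i)-\frac\eta2|h(x_i)|\Big\}.
\]
Apply \eqref{eq:model} with $t=\pm\eta/\sigma^2$ and sum over the distinct restrictions of $h$ to the design. This gives $\E\exp(n\eta Z/\sigma^2)\le\Pi$, so $\E Z\le\sigma^2\log\Pi/(n\eta)$.

Since $\|\bar f-f^*\|_\infty\le\eta$, we have $J(\bar f)\le Z$. For $\hat h=h_{\hat f,\bar f}$ we have $(f^*-\hat f)\hat h\ge3\eta|\hat h|$, and hence
\[
Z\ge J(\hat f)\ge\frac1n\sum_i\epsilon_i\hat h(x_i)+\eta\,\PP_n|\hat h|\ge-Z+\frac\eta2\,\PP_n|\hat h|.
\]
Therefore $\E\,\PP_n|\hat h|\le4\sigma^2\log\Pi/(n\eta^2)$.

Next, let $x_i'$ be an independent copy of the design, and let $\varsigma_i$ be independent random signs. With $h_i=|h(x_i)|$ and $h_i'=|h(x_i')|$, symmetrization gives
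\[
\E\sup_h(\PP_X|h|-3\PP_n|h|)\le\E\sup_h\frac1n\sum_i\{2\varsigma_i(h_i'-h_i)-h_i-h_i'\}\le\frac{2\log\Pi}n.
\]
The last step uses $\E_\varsigma\exp\{\varsigma_i(h_i'-h_i)-(h_i+h_i')/2\}\le1$. Finally, $|\hat f(X)-f^*(X)|>5\eta$ implies $|\hat h(X)|=1$. This event has probability at most $(12\sigma^2/\eta^2+2)\log\Pi/n$, and $\eta\le\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:relu}]
A $C^p$ ball on a bounded cube in $\R^K$ has an $\eta$-net in supremum norm of logarithmic size $O(\eta^{-K/p})$. All components are Lipschitz and have bounded arguments, and there are finitely many trees. Hence $\cH$ has an $\eta$-net $\cF$ with $\log|\cF|\lesssim\eta^{-a}$. Apply Theorem \ref{thm:general} with $\Pi=|\cF|^2$ and $\eta=C(n\alpha)^{-1/(2+a)}$. If this $\eta$ exceeds $\sigma$, use the interval $[-M,M]$.

For networks, Theorems 2(a) and 3 of \citet{kohler} show that, for $1/n\le\eta\le1$, every $f^*\in\cH$ is within $\eta$ in supremum norm of $\cF(L,\nu)$, where $L=\lceil C_1\log n\rceil$ and $\nu=\lceil C_1\eta^{-a/2}\rceil$. Differences of such networks belong to $\cF(L,2\nu)$, whose VC dimension is $O(L^2\nu^2\log(L\nu))$ by \citet{bartlett}. Sauer's lemma gives $\log\Pi\lesssim\eta^{-a}\log^4n$, and Theorem \ref{thm:general} applies.
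\end{proof}

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:point}}

In this subsection $x_j$ denotes the $j$th coordinate of a point $x$. Under \eqref{eq:rich}, the identity, the sum and the difference are admissible components, after multiplication by a smooth cutoff outside a fixed bounded set. A component may also ignore some of its arguments. It thus suffices to construct functions of depth at most $2d$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1.} Fix $(p,K)\in\cP$. Let $\delta$ be small, and let $t_1,\dots,t_N$ be a grid in $[3/8,5/8]^K$ with spacing $5d\delta$, so that $N\asymp\delta^{-K}$. For $\delta^{1/s}\le w\le1/8$, define
\[
m_\theta(t)=\delta^p\sum_{k=1}^N\theta_k\prod_{j=1}^K\varphi\Big(\frac{t^{(j)}-t_k^{(j)}}\delta\Big),\qquad\mu(t)=5\delta\,\varphi\Big(\frac{t-1/2}w\Big),
\]
where superscripts denote coordinates. Then $\|m_\theta\|_{C^p}\le C$ and $\|\mu\|_{C^s}\le C$. Put
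\begin{equation}\label{eq:hidden}
f_\theta(x)=\sum_{S\subset\{K+1,\dots,d\}}(-1)^{|S|}\,m_\theta\Big(x_1+\sum_{j\in S}\mu(x_j),\ x_2,\dots,x_K\Big).
\end{equation}
We need one level for $\mu$, at most $d-K$ levels for the inner sum, one for $m_\theta$, and $d-K$ for the outer sum. The total is at most $2d$, so $f_\theta\in\cH$.

\textbf{Step 2.} Write $f_\theta=\sum_k\theta_kB_k$. If $\mu(x_j)=0$ for some $j>K$, the terms of \eqref{eq:hidden} cancel in pairs. The total shift of $x_1$ is at most $5(d-1)\delta$. Hence the $B_k$ have disjoint supports of volume $O(\delta^Kw^{d-K})$, and
\begin{equation}\label{eq:energy}
\int B_k^2\lesssim\delta^{2p+K}w^{d-K}.
\end{equation}
Let $G_k$ be the box on which $|x_j-t_k^{(j)}|\le\delta$ for $j\le K$ and $|x_j-1/2|\le w$ for $j>K$. On $G_k$ the shift equals $5|S|\delta$, so only $S=\emptyset$ contributes to $B_k$. Thus $B_k=\delta^p$ on $G_k$. Also $G_k\subset\cX_0$ and $|\bigcup_kG_k|\asymp w^{d-K}$.

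\textbf{Step 3.} Suppose that $K<d$. Define $\tau$ as in \eqref{eq:exact} for the present pair, and let $n^{-\tau}\le\alpha\le\alpha_0$. Choose
\[
w^{d-K}=C\alpha,\qquad\delta=c(n\alpha)^{-1/(2p+K)},
\]
first with $C$ large and then with $c$ small. We have $w\le1/8$ if $\alpha_0$ is small, and $w\ge\delta^{1/s}$ because $\alpha\ge n^{-\tau}$. By \eqref{eq:energy}, Lemma \ref{lem:assouad} applies and gives $\Delta_n(\alpha,\cX_0)\ge\delta^p/2$. The two terms in \eqref{eq:lower1} agree at $\alpha=n^{-\tau}$, so monotonicity in $\alpha$ handles smaller values. If $K=d$, take $\delta=cn^{-1/(2p+d)}$ and apply Lemma \ref{lem:assouad} directly. This proves \eqref{eq:lower1}. Together with Corollary \ref{cor:relu}, it gives \eqref{eq:exact}.

\textbf{Step 4.} Let $s=1$. If $a=d$, then \eqref{eq:lower2} follows from \eqref{eq:lower1}. Otherwise, take a pair with $K/p=a<d$ and put $\eta=\delta^p$. For $j\le K$, let $I_j$ be the union of the intervals of half-length $w'\in[\eta,\delta]$ centered at the $t_k^{(j)}$. For $j>K$, let $I_j$ be the interval of half-length $w\in[\eta,1/8]$ centered at $1/2$. Lipschitz components are now admissible, so
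\[
f_\theta(x)=\max\Big\{0,\ m_\theta(x_1,\dots,x_K)-\sum_{j=1}^d\mathrm{dist}(x_j,I_j)\Big\}
\]
belongs to $\cH$; its depth is at most $d+2\le2d$.

Again $f_\theta=\sum_k\theta_kB_k$ with disjoint supports. Here $0\le B_k\le\eta$, and $B_k=\eta$ on the $k$th box $G_k$ of $\prod_jI_j$. Moreover, $B_k$ vanishes outside the $\eta$-neighborhood of $G_k$, so $\int B_k^2\le2^d\eta^2|G_k|$. By varying $w$ and $w'$, we can give $|G_k|$ any value between $(2\eta)^d$ and a constant multiple of $1/N\asymp\eta^a$.

For $n^{-(d-a)/(2+d)}\le\alpha\le\alpha_0$, take $\eta=c(n\alpha)^{-1/(2+a)}$ and $|G_k|=8\alpha/N$. For small $c$ and $\alpha_0$, this volume is admissible and Lemma \ref{lem:assouad} applies. Monotonicity in $\alpha$ completes the proof of \eqref{eq:lower2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
For each value of $D$, we exhibit $B\in\cH$ with $B(z)=\delta^p$ and $\int_{[0,1]^d}B^2\lesssim\delta^{2p+D}$. For the first value, translate a single $B_k$ from \eqref{eq:hidden}, with $w=\delta^{1/s}$, so that $G_k$ is centered at $z$. For the second and third values, use respectively
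\[
\delta^p\,\varphi\Big(\frac1\delta\sum_{j\ge K}(x_j-z_j)^2\Big)\prod_{j<K}\varphi\Big(\frac{x_j-z_j}\delta\Big)\qquad\text{and}\qquad\delta^p\,\varphi\Big(\frac{x_1+\dots+x_d}\delta\Big).
\]
With $\delta=cn^{-1/(2p+D)}$, the laws of the sample under $0$ and $B$ are within $0.1$ in total variation. Under $f^*=0$, the interval therefore contains both $0$ and $\delta^p$ with probability at least $0.7$.

The third value with $p=s$ gives the lower bound in \eqref{eq:cube}. Since $s\ge1$, the chain rule shows that $\cH$ lies in a $C^s$ ball on $[0,1]^d$. The upper bound is then the classical one for piecewise polynomial estimators on cubes of side $(\log n/n)^{1/(2s+d)}$; see \citet{stone}. Only a lower bound on the design density is needed if each cube is split into a large fixed number of subcubes that receive equal total weight in the fit. By Bernstein's inequality, the bound holds with probability $1-n^{-b}$ for any fixed $b$.
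\end{proof}

\subsection{Proof of Theorem \ref{thm:structure}}

\textbf{Step 1.} The space $C^p$ is closed under products, and $\sqrt{\|\xi+\xi'\|}\le\sqrt{\|\xi\|}+\sqrt{\|\xi'\|}$. A product of two atoms is therefore a bounded multiple of an atom, which gives
\begin{equation}\label{eq:algebra}
\|FG\|_{\cA}\le C\|F\|_{\cA}\|G\|_{\cA}.
\end{equation}
We will also use cutoff functions of Gevrey class $3/2$. They are compactly supported, and their Fourier transforms, together with each fixed derivative, are $O(e^{-c\|\xi\|^{2/3}})$. Multiply a polynomial of bounded degree and coefficients by such a cutoff that equals one on $U$, and expand the product in a Fourier series on a larger cube. This represents the polynomial on $U$, with $\sum_k|c_k|\le C$, by atoms in which every $g_v$ equals one.

\textbf{Step 2.} For a component $m$, let $\tilde m$ be its convolution with the kernel whose Fourier transform is $\varphi(\delta\,\cdot)$. This kernel has integral one and vanishing higher moments. Write $[\,\cdot\,]$ for the $(p-\underline p)$-H\"older seminorm. For multi-indices $\beta$,
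\begin{equation}\label{eq:smooth}
\begin{aligned}
\|\partial^\beta(\tilde m-m)\|_\infty&\le C\delta^{p-|\beta|}&&\text{if }|\beta|\le\underline p,\\
\|\partial^\beta\tilde m\|_\infty&\le C2^{|\beta|}\delta^{p-|\beta|}&&\text{if }|\beta|>\underline p,\\
[\partial^\beta\tilde m]&\le C2^{|\beta|}\delta^{\underline p-|\beta|}&&\text{if }|\beta|\ge\underline p.
\end{aligned}
\end{equation}
The first bound follows from Taylor's theorem. The second holds for $|\beta|=\underline p+1$ because the derivatives of the kernel have integral zero. The third is immediate for $|\beta|=\underline p$. By Bernstein's inequality for band-limited functions, each further derivative costs a factor of at most $2/\delta$. In particular, $\tilde m$ equals its Taylor series everywhere.

\textbf{Step 3.} We prove \eqref{eq:structure} for the output of every node of the tree, by induction from the leaves. We also maintain that $Q(0)$ and $\nabla Q(0)$ are the value and the gradient of that output at $z$. For a coordinate function, $Q$ is affine and $F=0$.

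Consider a node $v$ with component $m$. Collect the representations of its $K$ arguments into vectors $Q$ and $F$, and put $H(u)=Q(\rho u)+\rho^pF(u)$. Since $m$ is Lipschitz, \eqref{eq:smooth} shows that the output of the node is $\tilde m(H(u))+O(\delta^p)$. The quantities $\rho\delta$, $\rho^2$ and $\rho^p$ are all at most $\delta$. Hence, by Step 1,
\begin{equation}\label{eq:linear}
H(u)=Q(0)+\rho A_vu+\delta G(u),
\end{equation}
where each coordinate of $G$ has bounded $\cA$-norm.

Let $T$ be the Taylor polynomial of $m$ at $Q(0)$, of degree $\underline p\ge1$, and put $R=\tilde m-T$. Expanding $T$ and using \eqref{eq:algebra}, we get
\[
T(H(u))=(T\circ Q)(\rho u)+\rho^pF_1(u),\qquad\|F_1\|_{\cA}\le C.
\]
The polynomial $T\circ Q$ has the correct value and gradient at zero. It remains to show that $\|R\circ H\|_{\cA}\le C\rho^p$.

\textbf{Step 4.} Expand $R$ in the last term of \eqref{eq:linear}:
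\begin{equation}\label{eq:series}
R(H(u))=\rho^p\sum_\gamma\frac{g_\gamma(A_vu)\,G(u)^\gamma}{\gamma!},\qquad g_\gamma(\zeta)=\rho^{-p}\delta^{|\gamma|}(\partial^\gamma R)(Q(0)+\rho\zeta).
\end{equation}
We claim that $g_\gamma$ has $C^p$ norm at most $C2^{|\gamma|}$ on any fixed ball. Let $|\beta|\le\underline p$, and recall that $\delta\le\rho$.
\begin{itemize}
\item If $|\beta+\gamma|\le\underline p$, Taylor's theorem and \eqref{eq:smooth} give $|\partial^{\beta+\gamma}R|\le C\rho^{p-|\beta+\gamma|}$ at the relevant points. Hence $|\partial^\beta g_\gamma|\le C(\delta/\rho)^{|\gamma|}$.
\item If $|\beta+\gamma|>\underline p$, then $\partial^{\beta+\gamma}T=0$. Hence $|\partial^\beta g_\gamma|\le C2^{|\gamma|}(\delta/\rho)^{p-|\beta|}$.
\item If $|\beta|=\underline p$, then $[\partial^\beta g_\gamma]\le\delta^{|\gamma|}[\partial^{\beta+\gamma}\tilde m]\le C2^{|\gamma|}$.
\end{itemize}
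This proves the claim. Multiply $g_\gamma$ by a fixed cutoff that equals one on $A_vU$. We obtain $\|g_\gamma(A_v\,\cdot)\|_{\cA}\le C2^{|\gamma|}$. By \eqref{eq:algebra}, the sum in \eqref{eq:series} has $\cA$-norm at most $C\sum_\gamma C^{|\gamma|}/\gamma!$, which is finite. This completes the induction. \qed

\subsection{Proof of Theorem \ref{thm:band}}

\textbf{Step 1. Coverage.} Condition on the design. By \eqref{eq:model}, for any fixed $w$,
\[
\PP\Big(\Big|\sum_iw_i\epsilon_i\Big|>\sigma t_\alpha\|w\|\Big)\le2e^{1/2-t_\alpha}.
\]
With probability at least $1-\alpha$, this event occurs for none of the weight vectors chosen in \eqref{eq:program}. Assume this, fix $z\in\mathcal Z$, and choose $A^*$ with $f^*\in\cH_{z,A^*}$. Then $|T_{z,A,A'}-f^*(z)|\le e_{z,A,A'}$ whenever $A=A^*$ or $A'=A^*$. Since
\[
\min_AT_{z,A,A^*}\le\hat f(z)\le\max_{A'}T_{z,A^*,A'},
\]
we have $|\hat f(z)-f^*(z)|\le\max_{A,A'}e_{z,A,A'}$. Lipschitz continuity gives coverage on $\cX_0$.

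For the width, note that there are polynomially many triples $(z,A,A')$ and that $t_\alpha=O(\log n)$. Fix one triple. It suffices to show that, outside an event of probability smaller than every power of $n$, there are weights for which both $\|w\|$ and the supremum in \eqref{eq:program} are at most $\pl\,\delta^p$. These weights may depend on the design density, because they serve only to bound the minimum.

\medskip\noindent\textbf{Step 2. The frequencies.} Let $\rho=\delta^{1/\min\{p,2\}}$, $J=\lceil\log_2(\rho/\delta)\rceil$ and $\Lambda=\log^3n$. For each vector $j$ of $V$ nonnegative integers with $|j|=\sum_vj_v\le J$, put
\[
\Sigma_j=\Lambda^2I_d+\sum_{v=1}^V4^{j_v}A_v^\top A_v.
\]
Define $\Sigma_j'$ in the same way from $A'$. Let $\Omega(r)$ be the set in Lemma \ref{lem:kernel} for all these matrices.

Adding $4^{j_v}A_v^\top A_v$, which has rank at most $K$, to a matrix with eigenvalues at least one multiplies the determinant by at most $C4^{Kj_v}$. Thus $\det\Sigma_j\le C\Lambda^{2d}4^{KJ}$. Each parallelepiped contains the unit ball, so its number of lattice points is at most a constant times its volume.

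Set $r_0=2(V+1)$ and $S=\lceil K/p\rceil+3$. Let $\cT_k$ be the space of trigonometric polynomials with frequencies in $\Z^d\cap\Omega(2^kr_0)$. We have shown that $D=\dim\cT_S\le\pl\,(\rho/\delta)^K$. By \eqref{eq:scales},
\begin{equation}\label{eq:kappa}
\kappa:=\frac D{n\rho^d}\le\pl\,\frac{\delta^{-d^*}}n=\pl\,\delta^{2p}.
\end{equation}

\medskip\noindent\textbf{Step 3. Approximation.} Let $\chi$ be a Gevrey cutoff supported in the interior of $U$, with $0\le\chi\le1$ and $\chi(0)=1$. We claim that for every $f\in\cH_{z,A}\cup\cH_{z,A'}$ there is $P\in\cT_0$ with
\begin{equation}\label{eq:approx}
\sup_{u\in U}|\chi(u)f(z+\rho u)-P(u)|\le\pl\,\delta^p.
\end{equation}
By symmetry, let $f\in\cH_{z,A}$. Apply Theorem \ref{thm:structure} and expand $F$ in atoms. Expand $Q(\rho\,\cdot)$ in atoms with all $g_v=1$. Discarding the atoms with $\|\xi\|>\Lambda$ causes an error of $O(e^{-\sqrt\Lambda})$.

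In each remaining atom of $F$, use the dyadic decomposition $g_v=\sum_{j\ge0}g_{v,j}$, where $\|g_{v,j}\|_\infty\le C2^{-jp}$ and $g_{v,j}$ has frequencies of norm at most $2^{j+1}$. Multiply out, and keep only the products $\prod_vg_{v,j_v}(A_vu)$ with $|j|\le J$. This is a hyperbolic cross approximation \citep[see][]{dung}. After multiplication by $\rho^p$, its error is at most
\[
C\rho^p\sum_{|j|>J}2^{-p|j|}\le C(J+1)^V\delta^p.
\]

We obtain a function $F^\circ$, bounded by $C$ on $\R^d$, that is within $\pl\,\delta^p$ of $f(z+\rho\,\cdot)$ on $U$. Its Fourier transform is supported in the compact set
\[
\Gamma=\bigcup_{|j|\le J}\Big\{\xi_0+\sum_vA_v^\top\xi_v:\ \|\xi_0\|\le\Lambda,\ \|\xi_v\|\le2^{j_v+1}\Big\}.
\]
The matrices $\Lambda\Sigma_j^{-1/2}$ and $2^{j_v}\Sigma_j^{-1/2}A_v^\top$ have norm at most one. The $\Lambda$-neighborhood of $\Gamma$ is therefore contained in $\Omega(r_0)$.

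Let $\xi\in\Z^d$ be at distance $t>\Lambda$ from $\Gamma$. Define $\chi_t$ by $\hat\chi_t=\hat\chi\,\varphi(4\,\cdot/t)$. Its frequencies have norm at most $t/2$, so $\int_{\R^d}\chi_t(u)F^\circ(u)e^{-\mathrm i\xi\cdot u}\,du=0$. The decay of $\hat\chi$ and its derivatives gives $\int_{\R^d}|\chi-\chi_t|\le Ce^{-\sqrt t}$. Hence the Fourier coefficient of $\chi F^\circ$ at $\xi$ is $O(e^{-\sqrt t})$. The set $\Gamma$ lies in a ball of radius $O(n)$, and $\sqrt\Lambda=\log^{3/2}n$. These coefficients therefore have absolute sum $O(1/n)$. Removing them from $\chi F^\circ$ proves \eqref{eq:approx}.

\medskip\noindent\textbf{Step 4. Two properties of the design.} For large $n$, the cube $z+\rho U$ lies in $[0,1]^d$. From now on, sums run over the observations in this cube. Let $\varpi$ be the design density, and put
\[
u_i=\frac{x_i-z}\rho,\qquad\omega_i=\frac1{n(2\pi\rho)^d\,\varpi(x_i)}\le\frac C{n\rho^d}.
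\]
Then $\E\sum_i\omega_ig(u_i)=\int g\,d\lambda$ for integrable $g$. For $0\le k<S$, let $\Phi_k\in\cT_{k+1}$ be the kernel from Lemma \ref{lem:kernel} with $r=2^kr_0$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $\mathcal L_2(\lambda)$. Outside an event of probability smaller than every power of $n$,
\begin{align}
\Big|\sum_i\omega_iP(u_i)\overline{P'(u_i)}-\langle P,P'\rangle\Big|&\le\delta^{p/2}\|P\|_2\|P'\|_2&&\text{for all }P,P'\in\cT_S,\label{eq:gram}\\
\sum_i\omega_i|\Phi_k(u-u_i)|&\le\pl&&\text{for all }k<S,\ u\in\{0\}\cup\{u_j\}_j.\label{eq:lebesgue}
\end{align}

To see \eqref{eq:gram}, note that the weighted Gram matrix of the Fourier basis has mean $I_D$. It is a sum of $n$ independent positive semidefinite matrices of norm at most $C\kappa$, with zero matrices for observations outside the cube. The matrix Chernoff inequality \citep{tropp} bounds the failure probability by $2D\exp(-c\delta^p/\kappa)$, which suffices by \eqref{eq:kappa}. For \eqref{eq:lebesgue}, condition on $x_j$ when $u=u_j$. All terms lie in $[0,C\kappa]$, because $\|\Phi_k\|_\infty\le D$. The terms with $i\ne j$ are independent and have total mean at most $\int|\Phi_k|\,d\lambda$. Bernstein's inequality and a union bound give the claim.

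\medskip\noindent\textbf{Step 5. The weights.} We smooth the data and then repeatedly smooth the residuals, as in iterative reconstruction from irregular samples \citep{fg}. For a vector $\mathbf e=(e_i)$ and a function $P$, define
\[
\|\mathbf e\|_\omega^2=\sum_i\omega_i|e_i|^2,\qquad\mathsf T_k\mathbf e=\sum_i\omega_ie_i\,\Phi_k(\cdot-u_i)\in\cT_{k+1},\qquad\mathsf EP=(P(u_i))_i .
\]
Convolution with $\Phi_k$ is a self-adjoint contraction of $\mathcal L_2(\lambda)$. It has range in $\cT_{k+1}$ and fixes $\cT_k$. Moreover,
\[
\langle\mathsf T_k\mathbf e,P'\rangle=\sum_i\omega_ie_i\,\overline{(\Phi_k*P')(u_i)}.
\]
It follows from \eqref{eq:gram} that
\begin{equation}\label{eq:contract}
\|\mathsf T_k\mathbf e\|_2\le\sqrt2\,\|\mathbf e\|_\omega,\qquad\|\mathsf E\mathsf T_k\mathbf e\|_\omega\le2\|\mathbf e\|_\omega,\qquad\|P-\mathsf T_k\mathsf EP\|_2\le\delta^{p/2}\|P\|_2\ \ \text{for }P\in\cT_k.
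\end{equation}

Define a linear functional $W$ by
\[
\mathbf e_0=\mathbf e,\qquad\mathbf e_{k+1}=\mathbf e_k-\mathsf E\mathsf T_k\mathbf e_k,\qquad W(\mathbf e)=\sum_{k<S}(\mathsf T_k\mathbf e_k)(0)=\sum_iW_ie_i.
\]
Since $S$ is fixed, \eqref{eq:lebesgue} gives $|W(\mathbf e)|\le\pl\,\|\mathbf e\|_\infty$. Also $|P(0)|\le\sqrt D\|P\|_2$ on $\cT_S$, so \eqref{eq:contract} gives $|W(\mathbf e)|\le C\sqrt D\|\mathbf e\|_\omega\le C\sqrt\kappa\,\|\mathbf e\|$. Therefore
\begin{equation}\label{eq:norms}
\sum_i|W_i|\le\pl,\qquad\Big(\sum_i|W_i|^2\Big)^{1/2}\le\pl\,\delta^p.
\end{equation}

Now let $P_0\in\cT_0$ and $P_{k+1}=P_k-\mathsf T_k\mathsf EP_k\in\cT_{k+1}$. For $\mathbf e=\mathsf EP_0$ we have $\mathbf e_k=\mathsf EP_k$, and the sum defining $W$ telescopes. By \eqref{eq:contract} and the choice of $S$,
\begin{equation}\label{eq:reproduce}
|W(\mathsf EP_0)-P_0(0)|=|P_S(0)|\le\sqrt D\,\delta^{pS/2}\|P_0\|_2\le\delta^p\|P_0\|_2.
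\end{equation}

Take $w_i=\chi(u_i)\,\mathrm{Re}\,W_i$ for the observations in the cube, and $w_i=0$ for the others. By \eqref{eq:norms}, $\|w\|\le\pl\,\delta^p$. For $f\in\cH_{z,A}\cup\cH_{z,A'}$, let $P$ be as in \eqref{eq:approx}, so that $\|P\|_2\le C$. Combining \eqref{eq:approx}, \eqref{eq:norms} and \eqref{eq:reproduce}, we find
\[
\Big|\sum_iw_if(x_i)-f(z)\Big|\le\Big(1+\sum_i|W_i|\Big)\pl\,\delta^p+C\delta^p\le\pl\,\delta^p.
\]
These are the weights required in Step 1. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:lq}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In case (i) we may assume that $s>1$, since otherwise (ii) applies. Let $(p,K)$ be the pair specified in (i). Then $a=K/p$ and $a^*=d^*/p$. The lower bounds are \eqref{eq:lower1} and the first case of Theorem \ref{thm:point}. Theorem \ref{thm:band}, applied with $b+1$ in place of $b$, gives a band of deterministic half-width $\pl\,n^{-1/(2+a^*)}$ that fails with probability at most $2n^{-b-1}\le\alpha$. Such a band also covers at a random covariate in $\cX_0$. Corollary \ref{cor:relu} supplies the other term of the minimum.

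In case (ii), $a^*=d$. The lower bounds are \eqref{eq:lower2} and the first case of Theorem \ref{thm:point} for a pair with $p=1$. The upper bounds follow from Corollary \ref{cor:relu} and from the upper bound in \eqref{eq:cube}, which holds at level $1-n^{-b}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lq}]
Markov's inequality gives $R_n(q)\ge\alpha^{1/q}\Delta_n(\alpha,\cX_0)$. For the first lower bound, take $\alpha=n^{-\tau}$ in \eqref{eq:exact}. For the second, take $\alpha=\min\{\alpha_0,n^{-(a^*-a)/(2+a^*)}\}$ in Theorem \ref{thm:main}.

For the upper bounds, let $\eta_k=2^{-k}\sigma$ for $0\le k\le k_n$, where $\eta_{k_n}\asymp\phi_n^{1/2}$. Let $\hat f_k$ be the estimator of Section \ref{sec:interval} over an $\eta_k$-net of $\cH$. Put $\tilde f_0=\hat f_0$, and let $\tilde f_k(x)$ be the projection of $\hat f_k(x)$ onto the interval $\tilde f_{k-1}(x)\pm5\eta_{k-1}$.

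Suppose that $|\hat f_j(x)-f^*(x)|\le5\eta_j$ for all $j\le k$. By induction, $|\tilde f_k(x)-f^*(x)|\le5\eta_k$, and so $|\tilde f_{k_n}(x)-f^*(x)|\le15\eta_k$. Let $\tilde f$ be $\tilde f_{k_n}$ clipped to $[-M,M]$. Theorem \ref{thm:general} and a union bound give
\[
\PP\big(|\tilde f(X)-f^*(X)|>t\big)\le Ct^{-2-a}/n\qquad\text{for all }t>0.
\]
Integrating up to $2M$ proves the claim for $q\le2+a$.

For $q>2+a$, project $\tilde f$ onto the band from the proof of Theorem \ref{thm:main} at level $1-n^{-q}$, and clip again. That band has half-width $\bar\Delta=\pl\,n^{-1/(2+a^*)}$. The $q$th moment of the error on $\cX_0$ is at most
\[
\frac Cn\int_0^{2\bar\Delta}t^{q-3-a}\,dt+Cn^{-q}\le\pl\,n^{-(q+a^*-a)/(2+a^*)}.\qedhere
\]
\end{proof}

\end{document}
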